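\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{translation}{Translation}
\newtheorem{example}{Example}

\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\HypP}{\mathrm{NP}\subseteq\mathrm{P/poly}}
\newcommand{\HypU}{\mathrm{coNP}\subseteq\mathrm{UP/poly}}

\begin{document}

\title{The Cost of Translating Bipolar Dialectical Frameworks\\ Back into Dung's Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
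\maketitle

\begin{abstract}
Many argumentation formalisms translate into bipolar abstract dialectical frameworks (ADFs), whose standard reasoning problems are no harder than those of Dung's framework. We ask whether one can go back, with a polynomial increase in size, to Dung's framework or to its versions with collective attacks or necessities. A translation may add arguments and need not be modular or computable. It must be faithful: deleting the added arguments has to give a bijection between the extensions.

Our main result is that in every polynomial--size translation faithful for the preferred semantics, computing the new extension from the original one is NP--hard under non--uniform reductions. For bipolar ADFs with declared link types and without positive dependency cycles, we obtain two equivalences. A translation of this kind in which the new extensions are computed by polynomial--size circuits exists if and only if $\HypP$. With no requirement on computing them, a polynomial--size translation faithful for both the complete and the preferred semantics exists if and only if $\HypU$. We also show, unconditionally, that no polynomial--size translation is faithful for the admissible semantics together with the complete, preferred or grounded one. For the same class of ADFs, the remaining combinations of admissible, complete, stable and grounded semantics have polynomial--time translations.
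\end{abstract}

\section{Introduction}

Dung's framework (AF) \cite{dung} describes a debate by arguments and binary attacks. It has been enriched in many ways, for instance with collective attacks (SETAFs) \cite{setaf} and with necessary support (AFNs) \cite{afn}. Abstract dialectical frameworks (ADFs) \cite{adf} replace such relations by an acceptance condition for each argument. Polberg \cite{polberg16} translated AFs, SETAFs and, under a consistency assumption, AFNs and extended argumentation frameworks into ADFs. Each of her translations handles the main semantics at once, and each produces a \emph{bipolar} ADF.

It is natural to ask whether bipolar ADFs offer anything that could not be encoded with auxiliary arguments. Two results suggest that they do not. When the link types are known, their standard reasoning problems have the same complexity as those of AFs \cite{sw}. Moreover, Brewka, Dunne and Woltran \cite{bdw} gave polynomial simulations of ADFs by AFs for the model, stable and grounded semantics.

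In this paper we show that the answer changes for the preferred semantics. We study \emph{faithful} translations, in which deleting the auxiliary arguments gives a bijection between the extensions of the two frameworks. We call the inverse of this bijection the \emph{lifting}. Our main result, Theorem~\ref{thm:hard}, says that if a translation from bipolar ADFs to AFs, SETAFs or AFNs has polynomial size and is faithful for the preferred semantics, then its lifting is NP--hard under non--uniform reductions. Nothing is assumed about the way the translation is built. The hard ADFs have only attacking links, and all but one of their arguments have Dung--style conditions.

We call a translation \emph{effective} if its lifting has polynomial--size circuits. For bipolar ADFs with declared link types and no positive dependency cycles, we classify the effective translations for every nonempty set $\Sigma$ of the five classical semantics (Theorem~\ref{thm:class}):

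\begin{center}
\begin{tabular}{ll}
\hline
Semantics to be preserved & Effective, faithful, polynomial size\\
\hline
$\Sigma\subseteq\{\adm,\stb\}$ or $\Sigma\subseteq\{\com,\stb,\grd\}$ & exists\\
$\adm$ with one of $\com,\prf,\grd$ & does not exist\\
$\prf$ without $\adm$ & exists iff $\HypP$\\
\hline
\end{tabular}
\end{center}

The second row does not need effectiveness. In the third row it can be dropped when $\com\in\Sigma$, and the condition then becomes $\HypU$. Thus, unless the polynomial hierarchy collapses, no polynomial--size translation at all is faithful for both the complete and the preferred semantics. For the preferred semantics without the complete or admissible one, we leave open whether a polynomial--size translation with an NP--hard lifting exists.

Sections~\ref{sec:af} and~\ref{sec:adf} introduce the frameworks and the results from circuit complexity that we use. Section~\ref{sec:trans} contains the translations and the lower bounds. Section~\ref{sec:concl} discusses related work. All proofs are in the appendix.

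\section{Argumentation Frameworks}
\label{sec:af}

All frameworks in this paper are finite. We present AFs, SETAFs and AFNs in a common notation, using for AFNs the formulation from \cite{polberg16}.

\subsection{Attacks and Necessities}

\begin{definition}
Let $F=(B,R,N)$, where $B$ is a set of \textbf{arguments} and $R,N\subseteq(2^B\setminus\{\emptyset\})\times B$ are the \textbf{attack} and \textbf{necessity} relations. If $(S,b)\in R$, then $S$ is an \textbf{attacking set} of $b$. The triple $F$ is a \textbf{SETAF} if $N=\emptyset$, an \textbf{AFN} if all attacking sets are singletons, and an \textbf{AF} if both hold. A \textbf{target} is a framework of one of these three kinds. Its size $\size F$ is $|B|$ plus the total length of the lists $R$ and $N$.
\end{definition}

For $Z\subseteq B$, let $\coh(Z)$ be the least fixed point of
\begin{equation}\label{eq:coh}
S\mapsto\{b\in Z\mid S'\cap S\neq\emptyset\text{ for all }(S',b)\in N\}.
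\end{equation}
The set $Z$ is \textbf{coherent} if $\coh(Z)=Z$. Unions of coherent sets are coherent, and $\coh(Z)$ is the largest coherent subset of $Z$. In a SETAF every set is coherent.

\subsection{Semantics}

\begin{definition}
Let $F$ be a target and $E\subseteq B$.
\begin{itemize}
\item $E$ \textbf{attacks} $b$ if it contains an attacking set of $b$. It is \textbf{conflict--free} if it attacks none of its members.
\item The \textbf{discarded set} of $E$ is $E^+=B\setminus\coh(\{b\mid E\text{ does not attack }b\})$.
\item $E$ \textbf{defends} $b$ if $E\cup\{b\}$ is coherent and every attacking set of $b$ meets $E^+$.
\item $E$ is \textbf{admissible} if it is coherent, conflict--free and defends its members. It is \textbf{complete} if it also contains every argument it defends.
\item $E$ is \textbf{preferred} if it is a maximal admissible set, and \textbf{grounded} if it is the least complete set.
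\item $E$ is \textbf{stable} if it is coherent, conflict--free and $E^+=B\setminus E$.
\end{itemize}
We denote the five sets of extensions by $\adm(F)$, $\com(F)$, $\prf(F)$, $\grd(F)$ and $\stb(F)$.
\end{definition}

The grounded extension exists, and the preferred extensions are the maximal complete ones \cite{dung,setaf,afn}. Admissibility and completeness can be checked in polynomial time. We will also need two facts about combining admissible sets.

\begin{lemma}\label{lem:union}
Let $F$ be a target.
\begin{enumerate}
\item If $E$ and $E'$ are subsets of one admissible set, then $E\cap E'^+=\emptyset$.
\item If $E_1,\dots,E_r$ are admissible and $E_i\cap E_j^+=\emptyset$ for all $i<j$, then $E_1\cup\dots\cup E_r$ is admissible.
\end{enumerate}
\end{lemma}

\section{Abstract Dialectical Frameworks}
\label{sec:adf}

\begin{definition}
An \textbf{ADF} is a pair $D=(A,C)$, where $C$ assigns to each argument $a\in A$ a propositional formula $C_a$ over $A$. The variables of $C_a$ are the \textbf{parents} of $a$. The size $\size D$ is $|A|$ plus the total size of the formulas. In a \textbf{bipolar} ADF each parent of $a$ is declared a \textbf{supporter} or an \textbf{attacker} of $a$, in such a way that the truth value of $C_a$ is nondecreasing in the supporters and nonincreasing in the attackers.
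\end{definition}

For $S,O\subseteq A$, let $\Gamma(S,O)$ consist of those $a$ for which $C_a$ holds when the true supporters of $a$ are those in $S$ and the false attackers of $a$ are those in $O$. This set grows with both $S$ and $O$. The minimal pairs $(S,O)$ with $a\in\Gamma(S,O)$ are the minimal decisively in interpretations of $a$ in the sense of \cite{polberg14,polberg16}.

ADFs have several families of extension--based semantics, which differ in their treatment of support cycles. They coincide on the class AADF$^+$ \cite[Thm.~3.2]{polberg16}. For bipolar ADFs, this class and its semantics take the following form.

\begin{definition}
A bipolar ADF has a \textbf{positive dependency cycle} if there are a set $Z\subseteq A$ and, for each $a\in Z$, a minimal pair $(S_a,O_a)$ with $S_a\subseteq Z$, such that the graph $\{(b,a)\mid a\in Z,\ b\in S_a\}$ contains a directed cycle. A \textbf{source} is a bipolar ADF without such a cycle, that is, a bipolar AADF$^+$.
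\end{definition}

\begin{definition}
Let $D$ be a source and $X\subseteq A$. The set $X$ is \textbf{conflict--free} if $X\subseteq\Gamma(X,A\setminus X)$. Its \textbf{discarded set} $X^+$ is the complement of the greatest fixed point of $S\mapsto\Gamma(S,A\setminus X)$. It \textbf{defends} the arguments in $\Gamma(X,X^+)$. A conflict--free set $X$ is \textbf{admissible} if $X\subseteq\Gamma(X,X^+)$, \textbf{complete} if $X=\Gamma(X,X^+)$, and \textbf{stable} if $X^+=A\setminus X$. Preferred and grounded extensions are defined as for targets.
\end{definition}

\begin{lemma}\label{lem:source}
In a source, the preferred extensions are the maximal complete ones, and every stable extension is preferred. The grounded extension exists and can be computed in polynomial time. Admissibility, completeness and stability can be checked in polynomial time.
\end{lemma}

Every SETAF is a source with the same extensions: let $C_a$ be false exactly on the sets that attack $a$ \cite[Thms.~4.1 and~4.2]{polberg16}. All our hard instances are of this form. Our lower bounds therefore apply to every class of ADFs that contains them, whichever family of semantics is used.

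\subsection{Computational Differences Between ADFs and Other Frameworks}

A target lists its attacking sets, while an acceptance condition only describes them. The description may use negation freely, even if the function it defines is monotone. We write $[n]=\{1,\dots,n\}$ and identify sets with their characteristic vectors.

\begin{example}\label{ex:basic}
Let $f:2^{[n]}\to\{0,1\}$ be a non--constant monotone function, given by a formula. The source $D(f)$ has arguments $x_1,\dots,x_n,v,y$ and conditions
\[
C_{x_i}=\top,\qquad C_v=\neg v\wedge\neg f(x_1,\dots,x_n),\qquad C_y=\neg v .
\]
It describes the SETAF in which $v$ attacks itself and $y$, and $\{x_i\mid i\in I\}$ attacks $v$ whenever $f(I)=1$. The admissible sets are all the sets $\{x_i\mid i\in I\}$, together with the sets $\{x_i\mid i\in I\}\cup\{y\}$ for which $f(I)=1$. The only complete extension is $\{x_1,\dots,x_n,y\}$.
\end{example}

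Our circuits use constants, negation, and binary conjunction and disjunction. A circuit without negation is \textbf{monotone}, and $\mon(f)$ is the least size of a monotone circuit for $f$. Razborov \cite{razborov} and Tardos \cite{tardos} showed that negation can save a great deal. We use the following recent form of this fact.

\begin{theorem}[Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov {\cite[Thms.~1 and~3]{cgrss}}]\label{thm:mon}\leavevmode
\begin{enumerate}
\item There are monotone functions $f_n$ of $n$ variables that lie in $\mathrm{AC}^0$, and hence have polynomial--size formulas, with $\mon(f_n)\ge n^{\Omega(\log n)}$.
\item Deciding whether a bipartite graph with $n+n$ vertices has a perfect matching requires monotone circuits of size $2^{n^{1/3-o(1)}}$.
\end{enumerate}
\end{theorem}

In contrast, inside one admissible set a target can be evaluated without negation.

\begin{lemma}\label{lem:mono}
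Let $F$ be a target, $T\in\adm(F)$ and $y$ an argument. The function that maps $Z\subseteq B$ to $1$ iff $T\cap Z$ has an admissible subset containing $y$ has a monotone circuit of size polynomial in $\size F$.
\end{lemma}

Finally, fix an encoding of CNF formulas by bit strings that allows padding. Strings that encode nothing count as unsatisfiable. Let $Y_0^k$ and $Y_1^k$ be the sets of strings of length $k$ with no satisfying assignment and with exactly one, respectively. Let $V_k(p,w)$ be a circuit of size polynomial in $k$ that accepts $p,w\in\{0,1\}^k$ iff $w$ is a satisfying assignment of $p$ padded with zeros.

The statement $\HypP$ means that satisfiability has polynomial--size circuits. By $\HypU$ we mean that there are polynomial--size circuits $U_k(p,c)$ that accept exactly one certificate $c$ if $p$ is unsatisfiable, and none otherwise. The first statement implies the second. The second implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and so collapses the polynomial hierarchy \cite{yap}.

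\begin{theorem}[Valiant and Vazirani \cite{vv}]\label{thm:vv}
There is a randomized polynomial--time map that always sends unsatisfiable formulas to unsatisfiable ones, and sends each satisfiable formula of length $m$ to a uniquely satisfiable one with probability $\Omega(1/m)$.
\end{theorem}

\section{Translations}
\label{sec:trans}

We use the standard notion of faithfulness \cite{dw}. Throughout, $\Sigma$ is a nonempty subset of $\{\adm,\com,\prf,\stb,\grd\}$.

\begin{definition}
A target $F=(B,R,N)$ is \textbf{$\Sigma$--faithful} for a source $D=(A,C)$ if, for each $\sigma\in\Sigma$, the map $E\mapsto E\cap A$ is a bijection from $\sigma(F)$ onto $\sigma(D)$. A \textbf{lifting} for $\sigma$ is any function $\Lambda:2^A\to2^B$ that inverts this bijection on $\sigma(D)$. Its other values are arbitrary.

A \textbf{polynomial $\Sigma$--translation} assigns to every source $D$ a $\Sigma$--faithful target of size polynomial in $\size D$. The assignment need not be computable. It is \textbf{effective} if, for each $\sigma\in\Sigma$, some lifting has a circuit of size polynomial in $\size D$.
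\end{definition}

Effectiveness asks only that the status of the auxiliary arguments can be worked out once an extension of the source is known. It does not ask that extensions can be found or recognized.

Our constructions share one gadget, a variant of the usual encoding of satisfiability in AFs \cite{dt}. By the \textbf{CNF of a circuit} we mean the usual formula with a variable for each input and each gate, clauses fixing the value of each gate, and a unit clause for the output gate. Its satisfying assignments correspond one--to--one to the accepted inputs. Each of its clauses contains a gate variable.

\begin{definition}
Let $\Psi$ be a CNF whose variables are divided into \textbf{internal} ones, of which there is at least one, and \textbf{external} ones, whose literals are already arguments. Add to $\Psi$ the clause $z\vee\bar z$ for each internal $z$. The \textbf{lock} of $\Psi$ has an argument for each internal literal and each clause, a \textbf{key} $o$ and a \textbf{guard} $\bar o$. Its attacks are as follows:
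\begin{itemize}
\item complementary internal literals attack each other;
\item every literal attacks the clauses that contain it;
\item every clause attacks itself and $o$;
\item $o$ attacks $\bar o$, and $\bar o$ attacks itself and all internal literals.
\end{itemize}
Given an assignment to the external variables, a \textbf{block} consists of $o$ and the true internal literals of an extension of this assignment that satisfies $\Psi$.
\end{definition}

In our frameworks, no other argument will attack a guard or a clause. An admissible set that contains an internal literal must then contain $o$, and hence a literal of every clause. So, if its external literals form an assignment, it contains either nothing from the lock or exactly one block. Conversely, a block together with that assignment defends itself against all attacks of the lock. A set containing nothing from the lock defends neither the key nor an internal literal.

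\subsection{Translating Without the Preferred Semantics}

If maximality need not be preserved, one lock can guess an entire extension and verify it.

\begin{translation}\label{tr:flat}
Let $D$ be a source. Either let $G=\emptyset$ and $\mathcal S=\adm(D)$, or let $G$ be the grounded extension and $\mathcal S=\com(D)$. If $G$ is stable, the corresponding AF has arguments $G$ and no attacks.

Otherwise, take a circuit with an input for each $a\in A\setminus G$ and a further input $s$. It accepts $(Z,s)$ iff $Z\ne\emptyset$, $G\cup Z\in\mathcal S$, and $s$ is true exactly if $G\cup Z$ is stable. The corresponding AF consists of:
\begin{itemize}
\item the members of $G$, as isolated arguments;
\item the lock of the CNF of this circuit, where all variables are internal and the positive literal of $a$ is the argument $a$ itself;
\item a self--attacking argument $u$, attacked by $s$.
\end{itemize}
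\end{translation}

\begin{theorem}\label{thm:flat}
The first version of Translation~\ref{tr:flat} is $\{\adm,\stb\}$--faithful, and the second is $\{\com,\stb,\grd\}$--faithful. The frameworks and their liftings are computable in polynomial time.
\end{theorem}

\subsection{Translating the Admissible Semantics Together with Others}

Translation~\ref{tr:flat} evaluates negation by making its guesses attack each other. This creates many preferred extensions. If the target is forced to have just one, Lemma~\ref{lem:mono} applies to all of its admissible sets.

\begin{theorem}\label{thm:adm}
There is a polynomial $q$ such that, if $\sigma\in\{\com,\prf,\grd\}$ and a target $F$ is $\{\adm,\sigma\}$--faithful for $D(f)$, then $\mon(f)\le q(\size F)$. Consequently, there is no polynomial $\{\adm,\sigma\}$--translation. If acceptance conditions may be written as circuits, some sources $D$ require targets of size $2^{\size{D}^{\Omega(1)}}$.
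\end{theorem}

\subsection{Translating the Preferred Semantics}

The preferred semantics alone says nothing about non--maximal sets. For example, $D(f)$ has a single preferred extension and is trivial to translate. The idea of our lower bound is to hide from the translation which sets are maximal. We put each input of $f$ behind a lock that can be opened only with a satisfying assignment of a formula. A set that leaves some locks closed is maximal if their formulas are unsatisfiable. A lifting that cannot decide satisfiability must therefore treat it as if it were maximal.

\begin{definition}
Let $f$ be as in Example~\ref{ex:basic}, let $k\ge1$, and let $L=\{\pm1,\dots,\pm n\}$ be the set of \textbf{slots}. Consider the SETAF with the following parts.
\begin{itemize}
\item For each slot $\ell$ there is a tuple $p_\ell$ of $k$ variables. Their literals are arguments, and complementary literals attack each other.
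\item For each slot $\ell$ there is a lock of the CNF of $V_k(p_\ell,w_\ell)$, in which only $p_\ell$ is external. Its key is called $x_\ell$.
\item For each $i\in[n]$, the keys $x_i$ and $x_{-i}$ attack each other.
\item An argument $v$ attacks itself and an argument $y$. The set $\{x_i\mid i\in I\}$ attacks $v$ whenever $I\subseteq[n]$ and $f(I)=1$.
\end{itemize}
The source $D(f,k)$ is the ADF of this SETAF, with $C_v$ written as $\neg v\wedge\neg f(x_1,\dots,x_n)$.
\end{definition}

The size of $D(f,k)$ is polynomial in $n$, $k$ and the size of the formula for $f$. A \textbf{$\Lambda$--circuit} is a circuit that may also use gates computing a function $\Lambda$. Its size includes the wires of these gates.

\begin{theorem}\label{thm:either}
There is a polynomial $q$ with the following property. Let $F$ be a $\{\prf\}$--faithful target for $D=D(f,k)$, and let $\Lambda$ be any lifting for $\prf$. Then at least one of the following holds:
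\begin{enumerate}
\item $\mon(f)\le q(\size D+\size F)$;
\item some $\Lambda$--circuit of size at most $q(\size D+\size F)$ accepts all of $Y_1^k$ and rejects all of $Y_0^k$.
\end{enumerate}
\end{theorem}

For a suitable $f$, Theorem~\ref{thm:mon} excludes the first alternative. This gives our main result.

\begin{theorem}\label{thm:hard}
There are sources $D_n$ of size polynomial in $n$, with only attacking links, such that the following holds. Let $F_n$ be $\{\prf\}$--faithful targets for $D_n$ of size polynomial in $n$, and let $\Lambda_n$ be any liftings for $\prf$. Then satisfiability of formulas of length $m$ is decided by a $\Lambda_n$--circuit of size polynomial in $m$, for some $n$ polynomial in $m$.
\end{theorem}

We now turn to the converse. For a complete extension $X$ of a source, let $\tp(X)$ be the lexicographically greatest complete extension containing $X$. It is preferred, and it equals $X$ iff $X$ is preferred. The next translation stores $\tp(X)$ in a lock and stores $X$ in a register whose literals do not conflict. The extension $\tp(X)$ itself is represented by accepting all literals of the register, as in the saturation technique of Eiter and Gottlob \cite{eg}.

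\begin{translation}\label{tr:sat}
Let $D$ be a source with grounded extension $G$. If $G$ is preferred, the corresponding AF consists of the members of $G$ as isolated arguments, together with one self--attacking argument if $G$ is not stable.

Otherwise, let variables $m_a$ and $r_a$, for $a\in A\setminus G$, describe sets $M\supseteq G$ and $X\supseteq G$. Suppose that we are given two CNFs.
\begin{itemize}
\item $\Psi_1$ uses \textbf{rigid} variables, among them the $m_a$ and a variable $s$. It has exactly one satisfying assignment for each preferred $M$, and no others. In this assignment, $s$ is true iff $M$ is stable.
\item $\Psi_2$ uses the $m_a$ and \textbf{soft} variables, among them the $r_a$. Each of its clauses contains a soft variable. It has exactly one satisfying assignment for each pair $(M,X)$ with $X\in\com(D)\setminus\{G,M\}$ and $\tp(X)=M$, and no others.
\end{itemize}
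Take the lock of $\Psi_1\wedge\Psi_2$ with all variables internal, and remove the attacks between complementary soft literals. The corresponding AF is obtained by adding:
\begin{itemize}
\item the members of $G$, as isolated arguments;
\item for each soft literal $\lambda$, a self--attacking argument $g_\lambda$ in mutual attack with $\lambda$;
\item for each soft variable $z$, an argument $d_z$ that attacks every $g_\lambda$ and is attacked by $\bar o$, $g_z$ and $g_{\bar z}$;
\item each $a\in A\setminus G$, attacked by $\bar m_a$ and $g_{r_a}$;
\item a self--attacking argument $u$, attacked by $s$.
\end{itemize}
\end{translation}

\begin{theorem}\label{thm:sat}
Translation~\ref{tr:sat} is $\{\com,\prf,\stb,\grd\}$--faithful. If $\HypU$, then $\Psi_1$ and $\Psi_2$ can be chosen so that it is polynomial. If $\HypP$, they can be chosen so that it is also effective.
\end{theorem}

The lower bound depends on extensions being represented only once. If repetitions are allowed, it disappears.

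\begin{proposition}\label{prop:onto}
From a source $D$ one can compute in polynomial time an AF $F$ such that $E\mapsto E\cap A$ maps $\com(F)$ onto $\com(D)$ and $\prf(F)$ onto $\prf(D)$. A preimage of a given extension is computable in polynomial time.
\end{proposition}

\subsection{The Classification}

Every nonempty $\Sigma$ falls under exactly one of the following three cases.

\begin{theorem}\label{thm:class}
Let the targets be the AFs, the SETAFs or the AFNs.
\begin{enumerate}
\item If $\Sigma\subseteq\{\adm,\stb\}$ or $\Sigma\subseteq\{\com,\stb,\grd\}$, there is an effective polynomial $\Sigma$--translation, computable in polynomial time.
\item If $\Sigma$ contains $\adm$ and one of $\com,\prf,\grd$, there is no polynomial $\Sigma$--translation.
\item Suppose that $\prf\in\Sigma$ and $\adm\notin\Sigma$. Then an effective polynomial $\Sigma$--translation exists iff $\HypP$. If also $\com\in\Sigma$, then a polynomial $\Sigma$--translation exists iff $\HypU$.
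\end{enumerate}
\end{theorem}

\section{Conclusions}
\label{sec:concl}

We have shown that, unless the polynomial hierarchy collapses, the translations of AFs, SETAFs and AFNs into bipolar ADFs from \cite{polberg16} have no polynomial converse that is faithful for the complete and preferred semantics. Nor do they have an effective one for the preferred semantics alone. The complexity assumption cannot be removed without proving $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

Three limits should be noted. We do not know whether a non--effective polynomial $\{\prf\}$--translation exists. Our positive results are stated only for bipolar ADFs without positive dependency cycles. Finally, our lower bounds do not cover extended argumentation frameworks as targets, since defense in them is not monotone.

The closest earlier work is the simulation of ADFs in \cite{bdw} and the study of translations in \cite{polberg16,polberg17}. Flattening by auxiliary arguments is the subject of \cite{boella}. Differences in expressiveness without auxiliary arguments are studied in \cite{strass,lps,dkw}. Conditional lower bounds on size usually come from a gap in the complexity of verifying a model \cite{gkps}, and there is no such gap here.

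The proof of Theorem~\ref{thm:either} instead combines a monotone circuit lower bound with two known techniques: the minimax construction of hard distributions, as in \cite{impagliazzo}, and the hybrid argument \cite{gm}. That a demand for unique solutions can collapse complexity classes is known from \cite{hnos,dkmw}. Those results concern procedures that select one of several satisfying assignments. In our argument the formulas have at most one satisfying assignment, and uniqueness serves to force inclusions between the extensions of the target.

\section{Proof Appendix}

\subsection{Background Appendix}

\subsubsection{Proofs for AFs, SETAFs and AFNs}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
By the definition of the discarded set, a coherent set none of whose members is attacked by $E'$ is disjoint from $E'^+$. Applied to an admissible set containing $E$ and $E'$, this gives part 1.

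For part 2, we first show that the hypothesis is symmetric. Let $E,E'$ be admissible with $E\cap E'^+=\emptyset$. Every attacking set of a member of $E'$ meets $E'^+$, so it is not contained in $E$. Thus $E$ attacks no member of the coherent set $E'$, and $E'\cap E^+=\emptyset$.

Together with part 1, this shows that $U=\bigcup_iE_i$ is disjoint from every $E_j^+$. An attacking set of a member of $E_j$ meets $E_j^+$. Hence it is not contained in $U$, and it meets $U^+\supseteq E_j^+$. Since $U$ is also coherent, it is admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Iterating (\ref{eq:coh}) for $|B|$ rounds from $\emptyset$ gives a polynomial--size monotone circuit for $Z\mapsto\coh(Z)$. Exchanging $\wedge$ with $\vee$ and $0$ with $1$ gives one for $Z\mapsto B\setminus\coh(B\setminus Z)$. The set of arguments attacked by $Z$ is computed by disjunctions of conjunctions. By composition, $Z\mapsto Z^+$ has a polynomial--size monotone circuit, and so does
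\[
\Phi(Z)=\coh(\{b\in Z\mid\text{every attacking set of $b$ meets }Z^+\}).
\]
We have $\Phi(Z)\subseteq Z$. Subsets of $T$ are conflict--free, so such a subset is admissible iff it is a fixed point of $\Phi$. Therefore $|B|$ applications of $\Phi$ to $T\cap Z$ give the largest admissible subset of $T\cap Z$. The circuit outputs whether this set contains $y$.
\end{proof}

\subsubsection{Proofs for ADFs}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
The semantic facts are known \cite{polberg14,polberg16}, and we include the short argument. The map $X\mapsto X^+$ is monotone, and hence so is $X\mapsto\Gamma(X,X^+)$. A conflict--free $X$ is contained in the greatest fixed point of $S\mapsto\Gamma(S,A\setminus X)$, so $X\cap X^+=\emptyset$.

Let $X$ be admissible and $X'=\Gamma(X,X^+)\supseteq X$. Then
\[
X'\subseteq\Gamma(A\setminus X^+,A\setminus X)=A\setminus X^+ .
\]
Thus $X^+\subseteq A\setminus X'$, and so $X'\subseteq\Gamma(X',A\setminus X')$. Also $X'\subseteq\Gamma(X',X'^+)$ by monotonicity. Hence $X'$ is admissible.

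It follows that iterating defense from an admissible set reaches, in at most $|A|$ steps, the least complete extension containing it. This gives the claims on preferred extensions and, starting from $\emptyset$, on the grounded extension. A stable $X$ is admissible, and every admissible superset of $X$ avoids $X^+=A\setminus X$. So $X$ is preferred. All the checks require only polynomially many evaluations of $\Gamma$.
\end{proof}

\subsection{Translation Appendix}

\subsubsection{Translations without the preferred semantics}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
In both versions, $G$ is the least member of $\mathcal S$, and $\stb(D)\subseteq\mathcal S\subseteq\adm(D)$. If $G$ is stable, it is preferred, so $\mathcal S=\stb(D)=\{G\}$ and the claim is clear.

Otherwise, the blocks $W$ of the lock correspond one--to--one to the sets $X\in\mathcal S\setminus\{G\}$, with $(G\cup W)\cap A=X$. By the properties of locks, the complete extensions of the AF are $G$ and the sets $G\cup W$. In particular, $G$ is grounded. If $G=\emptyset$, these are also all the admissible sets.

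A block attacks every other argument of the lock, and it attacks $u$ iff it contains $s$. So $G\cup W$ is stable iff $X$ is. The set $G$ is stable in neither framework. By Lemma~\ref{lem:source}, the circuit can be built in polynomial time. Evaluating it on $X$ gives the block of $X$.
\end{proof}

\subsubsection{The lower bound for the admissible semantics}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
We claim that $F$ has a single preferred extension $T$. For $\sigma\in\{\com,\prf\}$ this holds because $D(f)$ has a single complete extension $G=\{x_1,\dots,x_n,y\}$. Let $\sigma=\grd$. Every preferred extension $E$ of $F$ contains the grounded extension of $F$. So $E\cap A$ is an admissible superset of $G$, and equals $G$. The claim now follows from injectivity on admissible sets.

By Example~\ref{ex:basic}, $f(I)=1$ iff $D(f)$ has an admissible set containing $y$ and no $x_j$ with $j\notin I$. By faithfulness, this holds iff $F$ has such a set. All admissible sets of $F$ lie in $T$. Hence Lemma~\ref{lem:mono}, applied to $Z=B\setminus\{x_j\mid j\notin I\}$, gives a monotone circuit for $f$ of size polynomial in $\size F$.

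The remaining claims follow from the two parts of Theorem~\ref{thm:mon}. For the last one we use that perfect matching has polynomial--size circuits.
\end{proof}

\subsubsection{The lower bound for the preferred semantics}

Fix $D=D(f,k)$, and write $Y_0,Y_1$ for $Y_0^k,Y_1^k$. A \textbf{pattern} is a set $\rho\subseteq L$ that contains no pair $\{i,-i\}$. A \textbf{world} is a tuple $p=(p_\ell)_{\ell\in L}$ of strings from $Y_0\cup Y_1$. Let $P(p)$ be the set of external literals that are true in $p$. If $p_\ell\in Y_1$, the lock of slot $\ell$ has exactly one block $W_\ell(p_\ell)$. If $p_\ell\in Y_0$, it has none. Whenever $p_\ell\in Y_1$ for all $\ell$ in a pattern $\rho$, we put
\[
X_\rho(p)=P(p)\cup\bigcup_{\ell\in\rho}W_\ell(p_\ell)\cup
\begin{cases}\{y\}&\text{if }f(\rho\cap[n])=1,\\ \emptyset&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:worlds}\leavevmode
\begin{enumerate}
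\item Let $\rho$ be a pattern, and let $p_\ell\in Y_1$ hold exactly for $\ell\in\rho$. Then $X_\rho(p)$ is preferred in $D$, and no other preferred extension contains $P(p)$.
\item Let $I\subseteq[n]$. If an admissible set of $D$ contains $y$ and all $x_{-j}$ with $j\in[n]\setminus I$, then $f(I)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
An admissible set containing $y$ must attack $v$ and cannot contain $v$. So it contains $\{x_i\mid i\in J\}$ for some $J\subseteq[n]$ with $f(J)=1$. In part 2, conflict--freeness gives $J\subseteq I$, and hence $f(I)=1$.

For part 1, the set $X_\rho(p)$ is conflict--free because $\rho$ is a pattern. External literals defend themselves. The blocks are defended within their locks, and each key counterattacks the opposite key. The argument $y$ is included only if $v$ is attacked. So $X_\rho(p)$ is admissible.

Now let $X\supseteq P(p)$ be admissible. It contains no other external literal and does not contain $v$. From each lock it contains nothing or a block, and only the slots in $\rho$ have a block. If $y\in X$, then the set $J$ above lies in $\rho$, so $f(\rho\cap[n])=1$. Thus $X\subseteq X_\rho(p)$.
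\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:either}]
Write $E_\rho(p)=\Lambda(X_\rho(p))$. We omit $p$ when it is clear. Note that $X_\rho$ need not be preferred, in which case the definition of a lifting says nothing about $E_\rho$.

\medskip\noindent\emph{Step 1: tests.}
Call a pattern $\rho$ \emph{good} in $p$ if $E_\rho\in\adm(F)$ and $E_\rho\cap A=X_\rho$. For patterns $\rho\subseteq\tau$, the \emph{test} $(\rho,\tau)$ succeeds in $p$ if $\rho$ and $\tau$ are good and $E_\rho\subseteq E_\tau$. It is defined in all worlds with $p_\ell\in Y_1$ for every $\ell\in\tau$. The test $(\rho,\rho)$ succeeds iff $\rho$ is good.

Fix a test $(\rho,\tau)$, a slot $\ell\notin\tau$, and the strings of all other slots. Each bit of $X_\rho$ and $X_\tau$ is then a constant, a bit of $p_\ell$, or the negation of such a bit. In particular, no satisfying assignment of $p_\ell$ is needed. Admissibility in $F$ can be checked in polynomial time. So failure of the test, as a function of $p_\ell$, is computed by a $\Lambda$--circuit of size at most $r$, where $r$ is a fixed polynomial in $\size D+\size F$.

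\medskip\noindent\emph{Step 2: hard distributions.}
Put $\delta=1/(48n(n+2))$. Consider the finite zero--sum game in which one player picks a $\Lambda$--circuit of size at most $r$ and the other picks a string in $Y_0\cup Y_1$. The first player wins if the string is in $Y_b$ and the circuit outputs $b$.

Suppose that the value of the game is at least $1/2+\delta$. Then some distribution on circuits is correct on each string with at least this probability. By Hoeffding's inequality, the majority of $O(k/\delta^2)$ independent samples errs on a given string with probability less than $2^{-k}$. Some choice of samples is therefore correct on all of $Y_0\cup Y_1$. Since $n,k\le\size D$, alternative 2 holds.

Otherwise, the minimax theorem gives a distribution $\mu$ on $Y_0\cup Y_1$ under which each of these circuits is correct with probability less than $1/2+\delta$. The constant circuits show that $\gamma=\mu(Y_1)$ satisfies $|\gamma-1/2|<\delta$. Let $\mu_b$ be $\mu$ conditioned on $Y_b$. If a circuit accepts with probability $\alpha_b$ under $\mu_b$, then it is correct with probability
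\[
\gamma\alpha_1+(1-\gamma)(1-\alpha_0)
=\tfrac12+\tfrac12(\alpha_1-\alpha_0)+(\gamma-\tfrac12)(\alpha_1+\alpha_0-1).
\]
The last term is at least $-\delta$. Hence every $\Lambda$--circuit of size at most $r$ satisfies
\begin{equation}\label{eq:ind}
\alpha_1\le\alpha_0+4\delta .
\end{equation}
We will derive alternative 1 from this.

\medskip\noindent\emph{Step 3: the tests succeed when all formulas are satisfiable.}
For $\omega\subseteq L$, let $\pi_\omega$ be the distribution on worlds in which the strings are independent, with $p_\ell$ drawn from $\mu_1$ for $\ell\in\omega$ and from $\mu_0$ otherwise. Put $\eta=8n\delta$. For every test $(\rho,\tau)$ and every $\omega\supseteq\tau$, we have
\begin{equation}\label{eq:hyb}
\pi_\omega[(\rho,\tau)\text{ fails}]\le\pi_\tau[(\rho,\tau)\text{ fails}]+\eta .
\end{equation}
To see this, switch the at most $2n$ slots of $\omega\setminus\tau$ from $\mu_0$ to $\mu_1$ one at a time. Conditioned on the strings of the other slots, a switch raises the probability of failure by at most $4\delta$, by Step 1 and (\ref{eq:ind}). Averaging and summing gives (\ref{eq:hyb}).

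Under $\pi_\rho$, the set $X_\rho$ is preferred by Lemma~\ref{lem:worlds}, so $\rho$ is good with probability $1$. Apply (\ref{eq:hyb}) to the test $(\rho,\rho)$. It shows that for each pattern $\tau\supseteq\rho$, the pattern $\rho$ is good under $\pi_\tau$ with probability at least $1-\eta$.

Take a world in the support of $\pi_\tau$ in which $\rho$ is good. The pattern $\tau$ is good there as well. The admissible set $E_\rho$ lies in some preferred extension $E$ of $F$. By faithfulness, $E\cap A$ is a preferred extension of $D$. It contains $X_\rho\supseteq P(p)$, so it equals $X_\tau$ by Lemma~\ref{lem:worlds}. Since the projection is injective on preferred extensions, $E=E_\tau$. Thus $E_\rho\subseteq E_\tau$, and the test succeeds.

We have shown that $\pi_\tau[(\rho,\tau)\text{ fails}]\le\eta$. A second use of (\ref{eq:hyb}) gives, for every test,
\begin{equation}\label{eq:all}
\pi_L[(\rho,\tau)\text{ fails}]\le2\eta .
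\end{equation}

\medskip\noindent\emph{Step 4: a monotone circuit.}
Let $p$ be a world with all strings in $Y_1$. Put $T=E_{[n]}$, and $K_j=E_{\{-j\}}$ for $j\in[n]$. For $I\subseteq[n]$, write $\bar I=[n]\setminus I$. If $T$ is not admissible, let $h_p$ be the constant $0$. Otherwise, let $h_p(I)=1$ iff
\[
T\setminus\bigcup_{j\in\bar I}K_j^+
\]
has an admissible subset containing $y$. An argument $b$ lies outside this union iff $j\in I$ for all $j$ with $b\in K_j^+$. This is a conjunction of input variables. By Lemma~\ref{lem:mono}, $h_p$ has a monotone circuit of size polynomial in $n+\size F$.

Fix $I\subseteq[n]$, and let $\tau$ be the pattern $I\cup\{-j\mid j\in\bar I\}$. Consider the at most $n+2$ tests
\[
(I,[n]),\qquad(I,\tau),\qquad(\{-j\},\tau)\quad\text{for }j\in\bar I .
\]
We claim that $h_p(I)=f(I)$ if they all succeed in $p$. In that case $T$, $E_I$, $E_\tau$ and the sets $K_j$ with $j\in\bar I$ are admissible.

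Suppose that $f(I)=1$. Then $y\in X_I\subseteq E_I\subseteq T$. For $j\in\bar I$, both $E_I$ and $K_j$ lie in $E_\tau$, so $E_I\cap K_j^+=\emptyset$ by Lemma~\ref{lem:union}(1). Hence $E_I$ witnesses $h_p(I)=1$.

Conversely, let an admissible set $E$ witness $h_p(I)=1$. Then $y\in E$, and $E\cap K_j^+=\emptyset$ for all $j\in\bar I$. The sets $K_j$ with $j\in\bar I$ lie in $E_\tau$, so none of them meets the discarded set of another. By Lemma~\ref{lem:union}(2), the set $E\cup\bigcup_{j\in\bar I}K_j$ is admissible in $F$. It contains $y$ and every $x_{-j}$ with $j\in\bar I$. Extend it to a preferred extension of $F$ and project to $A$. The result is a preferred extension of $D$ that contains these arguments. Lemma~\ref{lem:worlds}(2) gives $f(I)=1$, which proves the claim.

By (\ref{eq:all}), for every $I\subseteq[n]$,
\[
\pi_L[h_p(I)\ne f(I)]\le2(n+2)\eta=1/3 .
\]
The majority of $h_p$ over $O(n)$ independent worlds errs on a given $I$ with probability less than $2^{-n}$. Some choice of worlds is therefore correct on all $I$. Majority has monotone circuits of quadratic size, so alternative 1 holds.
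\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $D_n=D(f_n,n)$, with $f_n$ from Theorem~\ref{thm:mon}(1). The quantity $q(\size{D_n}+\size{F_n})$ is polynomially bounded in $n$. So for all large $n$, alternative 1 of Theorem~\ref{thm:either} fails, and a $\Lambda_n$--circuit of polynomial size accepts $Y_1^n$ and rejects $Y_0^n$.

Given $m$, choose such an $n$, polynomial in $m$, that bounds the length of the outputs of the map in Theorem~\ref{thm:vv}. On a formula of length $m$, run this map $O(m^2)$ times and pad the results to length $n$. Accept if the $\Lambda_n$--circuit accepts one of them. An unsatisfiable formula is never accepted. A satisfiable one is rejected with probability less than $2^{-m}$. Hence some fixed choice of the random bits is correct on all inputs.
\end{proof}

\subsubsection{Translations for the preferred semantics}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
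If $G$ is preferred, it is the only complete extension of $D$, and the claim is clear. Assume that it is not, and let $F$ be the constructed AF. Every complete extension $E$ of $F$ contains $G$ and no self--attacking argument. We show that $E$ has one of three forms.

Suppose that $o\notin E$. Then $E$ does not attack $\bar o$, so it contains no literal and no $d_z$. Hence it attacks no $g_\lambda$ and contains no $a\in A\setminus G$. Thus $E=G$. The set $G$ attacks nothing and every other argument has an attacker, so $G$ is complete and grounded.

Suppose that $o\in E$. Then $E$ contains a literal of every clause. Its rigid literals form a satisfying assignment of $\Psi_1$, which describes a preferred extension $M$. There are two possibilities.
\begin{itemize}
\item $E$ contains some $d_z$. It then attacks $\bar o$ and all $g_\lambda$, so it defends and contains all soft literals and all $d_{z'}$. An argument $a\in A\setminus G$ is defended iff $m_a\in E$. So $E$ is determined by $M$, and $E\cap A=M$. We call such a set \emph{saturated}.
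\item $E$ contains no $d_z$. It cannot contain both literals of a soft variable $z$, since it would then defend $d_z$. Its soft literals therefore form an assignment, which together with $M$ satisfies $\Psi_2$. This assignment describes a complete extension $X\notin\{G,M\}$ with $\tp(X)=M$. An argument $a\in A\setminus G$ is defended iff $m_a,r_a\in E$. As $X\subseteq M$, this holds iff $a\in X$. So $E$ is determined by $X$, and $E\cap A=X$.
\end{itemize}

Conversely, each set of these two forms is conflict--free. It attacks all clauses; for a saturated set this uses that every clause of $\Psi_2$ has a soft variable. It also attacks $\bar o$, the false rigid literals, and $g_\lambda$ for each of its soft literals $\lambda$. So it is admissible.

These sets are complete as well. A saturated set omits only self--attacking arguments and arguments that it attacks. A set of the second form does not attack $g_\lambda$ for any false soft literal $\lambda$. It therefore defends no such $\lambda$, no $d_z$, and no $a\in A\setminus X$. The other arguments it omits are self--attacking or attacked by it.

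Thus projection is a bijection from $\com(F)$ onto $\com(D)$. The set representing a non--preferred $X$ lies strictly inside the saturated set for $\tp(X)$. Distinct saturated sets have conflicting rigid literals. Hence the preferred extensions of $F$ are exactly the saturated sets. A saturated set attacks every argument outside it except possibly $u$, and it attacks $u$ iff $M$ is stable. Since stable extensions are preferred in both frameworks, faithfulness follows.

It remains to bound the size. By Lemma~\ref{lem:source}, $\tp(X)$ can be computed bit by bit from $D$ and $X$ in polynomial time with a satisfiability oracle. The conditions on $(M,s)$ and on $(M,X)$ can therefore be decided in the same way. We may assume that the number and the length of the oracle queries depend only on $\size D$.

Assume $\HypU$. A negative oracle answer has a unique certificate. So does a positive one: it consists of the least satisfying assignment and the certificate that no smaller assignment satisfies the query. List all answers with their certificates, padded with zeros. This gives, for each of the two conditions, a polynomial--size circuit that accepts exactly one list if the condition holds and none otherwise. Let $\Psi_1$ and $\Psi_2$ be the CNFs of these circuits, where all variables of $\Psi_2$ except the $m_a$ are soft. They meet the requirements.

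If $\HypP$, the oracle can be replaced by circuits, and no certificates are needed. The extension of $F$ representing $X$ is then obtained by computing $\tp(X)$ and evaluating the two circuits. This gives a lifting of polynomial circuit size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onto}]
Let $G$ be the grounded extension and $m=|A\setminus G|$. Keep the members of $G$ as isolated arguments, and add $m$ locks. Lock $t$ has internal variables $z_a^t$, for $a\in A\setminus G$, which describe a set $X_t\supseteq G$. Its CNF is that of a circuit checking that $X_t$ is complete and strictly contains $X_{t-1}$, where $X_0=G$. For $t>1$, the variables $z_a^{t-1}$ are external to lock $t$, and we add to it the clauses $z_a^{t-1}\vee\bar z_a^{t-1}$. Finally, each $a\in A\setminus G$ gets one self--attacking attacker, which is attacked by $z_a^1,\dots,z_a^m$.

An admissible set can use lock $t>1$ only if it contains a block of lock $t-1$. The complete extensions thus correspond to the chains $G\subsetneq X_1\subsetneq\dots\subsetneq X_t$ of complete extensions of $D$, with $0\le t\le m$. Such an extension projects to $X_t$. One extension contains another iff its chain continues the other chain. So an extension is preferred iff its last set $X_t$ is. A preimage of $X$ is given by the chain $G\subsetneq X$, or by the empty chain if $X=G$.
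\end{proof}

\subsubsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Parts 1 and 2 follow from Theorems~\ref{thm:flat} and~\ref{thm:adm}. Both existence claims in part 3 follow from Theorem~\ref{thm:sat}. These constructions produce AFs, which belong to all three target classes.

Suppose that $\prf\in\Sigma$ and that an effective polynomial $\Sigma$--translation exists. In Theorem~\ref{thm:hard}, replace the $\Lambda_n$--gates by their circuits. This gives $\HypP$.

Suppose that $\{\com,\prf\}\subseteq\Sigma$ and that a polynomial $\Sigma$--translation maps $D_n$ to $F_n$. For $X\in\com(D_n)$, let $\Lambda_n(X)$ be the unique complete extension of $F_n$ that projects to $X$. For other $X$, let $\Lambda_n(X)=\emptyset$. Preferred extensions are complete, so $\Lambda_n$ is a lifting for $\prf$. Completeness can be checked in polynomial time in both frameworks. Hence the relation $\Lambda_n(X)=E$ has polynomial--size circuits.

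Take the $\Lambda_n$--circuit for satisfiability from Theorem~\ref{thm:hard}. A certificate lists a proposed output for each of its $\Lambda_n$--gates. The verifier evaluates the circuit with these values, checks each of them against the input of its gate, and accepts if all checks succeed and the circuit rejects. By induction along the circuit, exactly one list passes all the checks. So an unsatisfiable formula has exactly one accepted certificate, and a satisfiable formula has none. Thus $\HypU$.
\end{proof}

\end{document}
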